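# Distributed Best Subset Selection for Arbitrary Designs: Minimax Rate and Oracle Property with Near-Optimal Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Data held by different machines are often dissimilar, and their features can be strongly correlated. Best subset selection on pooled data tolerates both difficulties, but the theory of its distributed versions has relied on well-conditioned, similar local designs. We remove these assumptions with a two-stage algorithm. The first stage learns the pooled design on sparse directions from one-bit sketches, and the second minimizes an $\ell_0$-penalized surrogate loss. For every design and every partition of its rows, the estimator attains the centralized sparse prediction rate without a minimum signal condition. A sparse eigenvalue bound on the pooled design alone gives the minimax $\ell_2$ rate. Under the identifiability margin used for pooled best subset selection, the estimator recovers the active set and has the oracle property. With $m$ machines, $p$ features and model size at most $s$, the total communication is $p(m+s)$ bits up to logarithmic factors. We prove that, up to such factors, no interactive protocol with the same recovery guarantee can use fewer.

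## 1 Introduction

### 1.1 Literature review

Methods for distributed sparse regression fall mainly into two groups. One-shot methods average debiased local estimates and restrict the number of machines (Lee et al., 2017; Battey et al., 2018). Surrogate methods combine the global gradient with one machine's Hessian, which must be close to the global Hessian (Wang et al., 2017; Jordan et al., 2019).

Lan, Lin and Wang (2024) brought the second approach to best subset selection. Their DBESS algorithm exchanges $mp$ real numbers per round, and their Theorems 3.1–3.3 state support recovery and the minimax $\ell_2$ rate. They assume sparse eigenvalue and weak correlation bounds on every machine. They also need an accurate initial value, which they obtain with local sample size $n\gtrsim m\log p$, and squared nonzero coefficients of larger order than $s\log p\log\log N/N$, where $N$ is the total sample size. Related work treats voting schemes (Fonseca and Nadler, 2023), $\ell_0$ penalties (Gong and Yang, 2025) and oracle properties for rank regression (Zhang et al., 2026). As far as we know, this literature always imposes an eigenvalue or incoherence condition.

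Pooled best subset selection needs no such condition. Its prediction bound holds for all designs (Birgé and Massart, 2001), and its selection consistency is governed by an identifiability margin (Shen et al., 2012; Guo et al., 2020).

Numerical linear algebra suggests two ways to keep these properties in a distributed system. A spectral approximation of the whole design, followed by gradient rounds, costs $\widetilde O(mp+p^2)$ bits (Vempala et al., 2020; Ghadiri et al., 2024). Alternatively, a Gaussian sketch with $O(s\log p)$ rows preserves all sparse directions (Mai et al., 2023) and can serve as an approximate Hessian (Pilanci and Wainwright, 2016). Every machine must send its own share of that sketch, so the cost is $\widetilde O(mps)$. For the lasso objective, Shashank et al. (2026) replace the factor $m$ by a heterogeneity measure, which still equals $m$ in the worst case. Row sampling cannot replace sketching (Mai et al., 2023, Theorem 6).

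These tools give $\widetilde O(\min\{mps,\ mp+p^2\})$ bits for arbitrary designs. The lower bounds of Braverman et al. (2016) are of order at most $mp$. Two questions remain: (i) whether the guarantees of pooled best subset selection can be kept at about the cost of exchanging gradients, and (ii) what an arbitrary design must add to that cost.

### 1.2 Our Contributions

- First, we obtain support recovery, the minimax rate and the oracle property with no condition on the local designs, the local sample sizes, the number of machines or the initial value. In the setting of Lan et al. (2024), the squared signal needed for recovery drops by a factor of at least $s$, and the minimax rate needs no signal condition.

- Second, we reduce the communication to $\widetilde O(p(m+s))$ bits. When $m=s=\sqrt p$, this is $p^{3/2}$ in place of $p^2$. The main new step approximates $\|Xv\|$ for all sparse $v$ at roughly the cost of one sketch rather than $m$.

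- Third, we prove that support recovery requires this order of communication, up to logarithmic factors, under any interactive protocol. The same is true of the minimax $\ell_2$ rate when $s\le p^{1/50}$.

The gains concern assumptions and communication, not running time. The local machines run in polynomial time, but the central machine searches over sparse vectors. Even on pooled data, no polynomial-time estimator with $s$-sparse output attains this prediction rate for all designs unless $\mathrm{NP}\subseteq\mathrm{P/poly}$ (Zhang et al., 2014).

### 1.3 Organization

Section 2 describes the algorithm. Section 3 states its guarantees and the lower bound, and Section 4 concludes. All proofs are in the supplementary material that follows the references.

### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_0$ for the number of nonzero entries, and $\|v\|_{M^{-1}}=(v^\top M^{-1}v)^{1/2}$. For $\mathcal A\subseteq[p]=\{1,\dots,p\}$, $P_{\mathcal A}$ is the orthogonal projection onto the span of the columns of $X$ indexed by $\mathcal A$. Put $\psi(j)=j\log(ep/j)$ and $\psi(0)=0$. The letters $c,C$ denote positive absolute constants, and constants $C$ in the algorithms are taken large enough. The notation $\widetilde O$ hides logarithmic factors.

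## 2 Methods

### 2.1 Problem Setup and Algorithm Framework

Consider the model
$$Y=X\theta^*+\epsilon,$$
where $X\in\mathbb R^{N\times p}$ is deterministic. The rows are split in any manner into nonempty blocks $(X_k,Y_k)$, $k=1,\dots,m$, one per machine. The active set $\mathcal A^*=\operatorname{supp}(\theta^*)$ has unknown size $s^*$, with $1\le s^*\le s\le p$ and $s$ known. We are also given a noise level $\sigma$ and bounds $D\ge\|X\|_F$ and $R\ge\|\theta^*\|_\infty$. Fix $\delta\in(0,1/10]$ and put
$$\eta=\delta\sigma,\qquad L=\log\{Np(1+DR/\sigma)/\delta\}.$$

We use the blackboard model, as in Braverman et al. (2016). Every bit is visible to all parties and is counted once, including the bits sent by the central machine. Shared random numbers are free. The next speaker and the final output are determined by the bits sent so far and these random numbers.

To keep messages finite, let $\Theta$ be the set of vectors with $\|\theta\|_0\le s$ and $\|\theta\|_\infty\le2R$ whose entries are integer multiples of $\eta/(D\sqrt p)$. Put $\mathcal V=\{\theta-\theta':\theta,\theta'\in\Theta\}$. Then $\log|\mathcal V|\le2\log|\Theta|\le CsL$.

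For a nondecreasing penalty $\operatorname{pen}$, the pooled criterion is
$$F(\theta)=\|Y-X\theta\|^2+\operatorname{pen}(\|\theta\|_0).$$
With $g_t=X^\top(Y-X\theta_t)$, we have
$$\|Y-X\theta\|^2=\|Y-X\theta_t\|^2-2g_t^\top(\theta-\theta_t)+\|X(\theta-\theta_t)\|^2. \tag{2.1}$$
DBESS estimates the last term from one machine's data. We estimate it from all machines, in two stages.

- **Stage 1:** Build a function $Q$, not necessarily quadratic, such that
$$\|Xv\|^2\le Q(v)\le\tfrac54\left(\|Xv\|^2+\eta^2\right)\quad\text{for all }v\in\mathcal V. \tag{2.2}$$
- **Stage 2:** Substitute $Q$ in (2.1), minimize the penalized surrogate, and repeat.

**Algorithm 1 (Distributed best subset selection for arbitrary designs).**

1. Obtain $\widehat q$ from Algorithm 3 and set $Q(v)=(20/19)^2\max\{\widehat q(v),\eta\}^2$.
2. Set $\theta_0=0$, $T=\lceil CL\rceil$ and $G=D\{\sigma\sqrt{2N+4\log(1/\delta)}+3DR\sqrt p\}$.
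3. For $t=0,\dots,T-1$:
   - Machine $k$ sends $X_k^\top(Y_k-X_k\theta_t)$, with each entry clipped to $[-G,G]$ and rounded to within $\eta^2/(8Rpm)$.
   - The central machine forms the sum $\widetilde g_t$ of these messages and broadcasts
$$\theta_{t+1}\in\arg\min_{\theta\in\Theta}\left\{-2\widetilde g_t^\top(\theta-\theta_t)+Q(\theta-\theta_t)+\operatorname{pen}(\|\theta\|_0)\right\}.$$
4. Output $\widehat\theta=\theta_T$ and $\widehat{\mathcal A}=\operatorname{supp}(\widehat\theta)$.

**Remark 2.1:** Suppose $\frac89N\|v\|^2\le\|Xv\|^2\le\frac{10}9N\|v\|^2$ for all $2s$-sparse $v$. Then $Q(v)=\frac{10}9N\|v\|^2$ satisfies (2.2) and Stage 1 can be skipped. Each update reduces to sorting, so the algorithm runs in polynomial time. It is then a form of iterative hard thresholding (Garg and Khandekar, 2009).

### 2.2 Learning the Design on Sparse Directions

We need to estimate $\|Xv\|^2=\sum_k\|X_kv\|^2$. Dividing the summands by independent exponential variables turns the estimation of a sum into the estimation of a maximum. This max-stability device is due to earlier work on frequency moments (Andoni, 2017; Esfandiari et al., 2024). It helps here because compression errors do not add up in a maximum, so most machines can send very short messages. We compress with signs of random projections (Charikar, 2002; Plan and Vershynin, 2013), in coordinates given by a common positive definite matrix $M$.

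**Algorithm 2 (One trial, given $M$ and a budget $\tau\ge1$).**

1. For $j=1,\dots,100$, machine $k$ independently draws a standard Gaussian vector $\zeta_{kj}$ and a standard exponential variable $\omega_{kj}$. It computes
$$z_{kj}=\frac{M^{1/2}X_k^\top\zeta_{kj}}{\sqrt{100\,\omega_{kj}}},\qquad a_{kj}=\lfloor\|z_{kj}\|^2\rfloor+1,$$
and sends $\min(a_{kj},a_{\max}+1)$, where $a_{\max}=100m+\lceil C\tau\log(2m)\rceil$.
2. If these numbers sum to more than $a_{\max}$, cancel the trial and output $U\equiv0$.
3. Otherwise machine $k$ appends a coordinate to $z_{kj}$ so that its squared norm becomes $a_{kj}$. It sends the signs $\varsigma_l$ of the inner products of this vector with $n_0a_{kj}$ fresh shared vectors $h_l\sim N(0,I_{p+1})$, where $n_0=\lceil C\log(2m)\rceil$.
4. The central machine takes $\widehat z_{kj}$ to be the first $p$ coordinates of $n_0^{-1}\sqrt{\pi/(2a_{kj})}\sum_l\varsigma_lh_l$ and outputs
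$$U(v)=\max_{k,j}|\widehat z_{kj}^\top M^{-1/2}v|.$$

**Lemma 2.1.** *A trial uses at most $C\{m\log(2m\tau)+\tau\log^2(2m)\}$ bits. Let $\widehat q(v)$ be the $\lceil0.37r\rceil$-th smallest value of $U(v)$ in $r$ independent trials. If $\operatorname{tr}(XMX^\top)\le\tau$, then for each fixed $v$, with probability at least $1-2e^{-cr}$,*
$$\bigl|\widehat q(v)-\|Xv\|\bigr|\le0.02\|Xv\|+0.01\|v\|_{M^{-1}}.$$

We therefore want $\operatorname{tr}(XMX^\top)$ to be about $p$, while $\|v\|_{M^{-1}}$ is at most about $\|Xv\|$. The choice $M=(X^\top X)^{-1}$ would do, but it may not exist and it has $p^2$ entries. Since the second property is needed only on $\mathcal V$, we can build $M$ from $\widetilde O(p)$ sparse vectors, each of which is cheap to broadcast. We find them one scale at a time, in the spirit of the refinement scheme of Kapralov et al. (2014).

**Algorithm 3 (Stage 1).**

1. Put $\mu_\ell=2^{2-\ell}DR\sqrt p$, and let $\ell_*$ be the least $\ell\ge0$ with $\mu_\ell\le\eta$. Set $M=I/D^2$, $\tau=1+5p(4\ell_*+6)$ and $r=\lceil CsL\rceil$.
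2. For $\ell=0,\dots,\ell_*$:
   - Run $r$ fresh trials in parallel and form $\widehat q_\ell$ as in Lemma 2.1.
   - If $\ell<\ell_*$, then while some $v\in\mathcal V$ has $\widehat q_\ell(v)\le\mu_\ell$ and $\|v\|_{M^{-1}}>\mu_{\ell+1}$, the central machine replaces $M$ by $M+vv^\top/\mu_{\ell+1}^2$. It then broadcasts the vectors it used.
3. Output $\widehat q=\widehat q_{\ell_*}$.

**Lemma 2.2.** *Algorithm 3 always uses $O(L)$ rounds and at most $C(msL^3+psL^5)$ bits. For every $X$ with $\|X\|_F\le D$ and every partition, the resulting $Q$ satisfies (2.2) with probability at least $1-\delta$.*

### 2.3 Penalties for Subset Size Selection

The subset size is chosen within each update, so the algorithm need not be rerun for each candidate size. We use
$$\operatorname{pen}_1(j)=\lambda j\ \text{ with }\ \lambda\ge40\sigma^2\log(2p/\delta),\qquad\operatorname{pen}_2(j)=20\sigma^2\psi(j).$$
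The first is meant for exact selection, and the second gives the sharp logarithm in estimation. For the smallest allowed $\lambda$, they have the same order when $j\le p^{1-c}$ and $1/\delta$ is polynomial in $p$.

Let $\mathcal G$ be the event that (2.2) holds and $\|\epsilon\|^2\le\sigma^2\{2N+4\log(1/\delta)\}$. The next lemma transfers properties of the pooled criterion to the output.

**Lemma 2.3.** *Suppose $\mathcal G$ occurs. Let $\|\theta^\circ\|_0\le s$ and $\|\theta^\circ\|_\infty\le2R$. Round its entries toward zero to get $\bar\theta\in\Theta$, so that $\|X(\bar\theta-\theta^\circ)\|\le\eta$. If, for some $b\ge0$,*
$$F(\theta)\ge F(\bar\theta)+\tfrac12\|X(\theta-\theta^\circ)\|^2-b\quad\text{for all }\theta\in\Theta,$$
*then $\|X(\widehat\theta-\theta^\circ)\|^2\le8b+25\eta^2$ and $F(\widehat\theta)\le F(\bar\theta)+3b+13\eta^2$.*

## 3 Theoretical Properties

### 3.1 Assumptions

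**(B1) Sub-Gaussian Noise:** $\mathbb E\exp(a^\top\epsilon)\le\exp(\sigma^2\|a\|^2/2)$ for all $a\in\mathbb R^N$.

**(B2) Known Ranges:** $\|X\|_F\le D$ and $\|\theta^*\|_\infty\le R$.

**(B3) Identifiability Margin (for selection only):**
$$\Delta:=\min_{|\mathcal A|\le s,\ \mathcal A\not\supseteq\mathcal A^*}\frac{\|(I-P_{\mathcal A})X\theta^*\|^2}{|\mathcal A^*\setminus\mathcal A|}\ \ge\ 9\lambda.$$

Assumption (B1) follows from Assumption (A1) of Lan et al. (2024), with $\sigma$ changed by a constant factor. Assumption (B2) is needed because we count bits rather than real numbers, and $D,R$ affect the cost only through $L$. Assumption (B3) is a margin condition of the kind used for pooled data by Shen et al. (2012) and Guo et al. (2020). None of the three mentions the partition. A machine may hold a single observation, and the partition may even depend on $Y$.

To compare with DBESS, define
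$$\phi=\min_{0<\|v\|_0\le2s}\frac{\|Xv\|^2}{N\|v\|^2},\qquad b^*=\min_{j\in\mathcal A^*}|\theta_j^*|^2.$$
Then $\Delta\ge N\phi b^*$, although (B3) can also hold when $\phi=0$. Assumptions (A2)–(A3) of Lan et al., with their constant $C_2$ positive, give $\phi\ge m_s-\nu_s\ge2m_s/5$ in their notation. In that setting (B3) follows, for the smallest allowed $\lambda$, from
$$b^*\ge\frac{900\,\sigma^2\log(2p/\delta)}{Nm_s}.$$
Their Assumption (A4) requires $b^*\gg s\log p\log\log N/N$.

If the noise level is fixed but unknown, one may run the algorithm with $\sigma^2=\log\log N$, which satisfies (B1) for large $N$. With $\delta=p^{-\alpha}$, the penalty then has the order of their information criterion, and the factor $s$ is still saved.

### 3.2 Statistical Guarantees

We first record the cost of the algorithm.

**Theorem 3.1.** *Algorithm 1 always uses $O(L)$ rounds and at most*
$$C(mpL^2+msL^3+psL^5)=O\bigl(p(m+s)L^5\bigr)$$
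*bits.*

No condition number appears, even inside the logarithm. When $m\ge s$, the total cost is that of a single exchange of gradients, up to logarithmic factors.

Let $\widehat\theta^o$ be the least squares estimator computed from the pooled data with the true active set given.

**Theorem 3.2.** *Assume (B1)–(B3) and use $\operatorname{pen}_1$. With probability at least $1-3\delta$, the vector $\widehat\theta^o$ is the unique minimizer of $F$ over $\{\|\theta\|_0\le s\}$, and*
$$\widehat{\mathcal A}=\mathcal A^*,\qquad\|X(\widehat\theta-\widehat\theta^o)\|\le6\delta\sigma.$$

The algorithm thus reproduces pooled best subset selection, up to a rounding error that can be made polynomially small at logarithmic cost. Averaging local fits, as DBESS does, would not achieve this. The average generally differs from $\widehat\theta^o$ when the local Gram matrices differ, and here the local fits need not even be unique.

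**Theorem 3.3.** *Assume (B1)–(B2) only, and use either penalty. For every $x>0$, with probability at least $1-2\delta-2e^{-x}$,*
$$\|X(\widehat\theta-\theta^*)\|^2\le11\operatorname{pen}(s^*)+96\sigma^2x.$$
*With $\operatorname{pen}_2$ and $\delta\le\sigma^2/(pD^2R^2)$,*
$$\mathbb E\frac{\|X(\widehat\theta-\theta^*)\|^2}{N}\le C\frac{\sigma^2s^*\log(ep/s^*)}{N},\qquad\mathbb E\|\widehat\theta-\theta^*\|^2\le C\frac{\sigma^2s^*\log(ep/s^*)}{N\phi},$$
*where the second bound requires $\phi>0$.*

For well-conditioned designs these are the centralized minimax rates (Raskutti et al., 2011). They adapt to $s^*$. Unlike Theorem 3.3 of Lan et al. (2024), they also cover arbitrarily small nonzero coefficients.

**Corollary 3.4 (Normal Approximation).** *In the setting of Theorem 3.2, let $\epsilon\sim N(0,\sigma^2I)$. For every nonzero $a\in\mathbb R^{s^*}$, the distribution function of*
$$\frac{a^\top(\widehat\theta-\theta^*)_{\mathcal A^*}}{\sigma\{a^\top(X_{\mathcal A^*}^\top X_{\mathcal A^*})^{-1}a\}^{1/2}}$$
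*is uniformly within $6\delta$ of the standard normal distribution function.*

### 3.3 Communication Lower Bounds

**Theorem 3.5.** *There are absolute constants $c,C_0,p_0$ with the following property. Let $p\ge p_0$, $m\ge2$, $117\le s\le p/2$ and $1\le\Gamma\le p$. Consider all instances with standard Gaussian noise, $p$ observations per machine, $s^*\le s$, $D=mp^{C_0}$ and $R=p^{C_0}$. Suppose that a randomized protocol uses at most $\mathcal B$ bits, in any number of rounds, and that one of the following holds.*

*(a) It outputs $\mathcal A^*$ with probability at least $3/4$ whenever $\Delta\ge\Gamma$.*

*(b) We have $s\le p^{1/50}$, and the protocol outputs a vector $\widehat\theta$, sparse or not, such that $\|\widehat\theta-\theta^*\|^2\le\Gamma s^*/(N\phi)$ with probability at least $3/4$ whenever $\phi>0$.*

*Then*
$$\mathcal B\ge c\left(ps+\frac{mp}{\Gamma^2}\right).$$

Theorems 3.2 and 3.3 provide these guarantees with $\Gamma=C\log p$ and $L\asymp\log(mp)$. Both tasks therefore have communication complexity $p(m+s)$, up to powers of $\log(mp)$, in the stated ranges.

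The term in $mp$ is essentially the one found by Braverman et al. (2016) for squared risk. We include a short proof that also covers selection. The new term is $ps$. It is already present with two machines, so polylogarithmically many exchanges of gradients cannot suffice when $s$ is much larger than $m$.

## 4 Conclusion

The statistical guarantees of pooled best subset selection can be kept under every design and every partition with $\widetilde O(p(m+s))$ bits. For support recovery this cost is optimal up to logarithmic factors.

Several questions remain. We have not optimized the power of $L$. We prove the $\ell_2$ lower bound only for $s\le p^{1/50}$. Finally, if a broadcast is charged once per recipient, Stage 1 costs $\widetilde O(mps)$ bits, and we do not know the optimal cost in that model.

# Supplementary Material

## A Proofs of Lemmas

### A.1 Proof of Lemma 2.1

Step 1 sends $100m$ integers bounded by $a_{\max}+1$, and Step 3 sends at most $n_0a_{\max}$ bits. This gives the cost bound.

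*The uncompressed statistic.* Put $U_0(v)=\max_{k,j}|z_{kj}^\top M^{-1/2}v|$. Integrating first over $\omega_{kj}$ and then over $\zeta_{kj}$ gives, for $y>0$,
$$\mathbb P\{U_0(v)\le y\}=\prod_{k,j}\mathbb E\exp\left\{-\frac{(\zeta_{kj}^\top X_kv)^2}{100y^2}\right\}=\prod_k\left(1+\frac{\|X_kv\|^2}{50y^2}\right)^{-50}.$$
Let $x=\|Xv\|^2/y^2$. Since $u-u^2/2\le\log(1+u)\le u$ for $u\ge0$, the product lies between $e^{-x}$ and $e^{-x+x^2/100}$. Hence
$$\mathbb P\{U_0(v)\le1.02\|Xv\|\}\ge0.382,\qquad\mathbb P\{U_0(v)<0.98\|Xv\|\}\le0.357. \tag{A.1}$$
These bounds also hold when $Xv=0$, since then $U_0(v)=0$.

*Cancellation.* Write $\|z_{kj}\|^2=\beta_{kj}/\omega_{kj}$. The $\beta_{kj}$ are independent of the $\omega_{kj}$, and $\sum_{k,j}\mathbb E\beta_{kj}=\operatorname{tr}(XMX^\top)\le\tau$. With probability at least $0.999$, every $\omega_{kj}$ exceeds $x_0=10^{-5}/m$. Also $\mathbb E[\omega^{-1}\mathbf 1\{\omega>x_0\}]\le1+\log(1/x_0)$. By Markov's inequality, $\sum_{k,j}\|z_{kj}\|^2\le C\tau\log(2m)$ with probability at least $0.998$. In that case the trial is not cancelled.

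*Compression.* Condition on the $z_{kj}$ in a trial that is not cancelled. For a standard Gaussian vector $h$ and $z\ne0$,
$$\mathbb E[\operatorname{sign}(z^\top h)h]=\sqrt{2/\pi}\,z/\|z\|.$$
Thus $\widehat z_{kj}$ is unbiased for $z_{kj}$. Let $u$ be $M^{-1/2}v$ with a zero appended. The variables $\varsigma_lh_l^\top u$ are independent and have the absolute value of an $N(0,\|u\|^2)$ variable. Therefore $(\widehat z_{kj}-z_{kj})^\top M^{-1/2}v$ is centered and sub-Gaussian with variance proxy $C\|u\|^2/n_0$. A union bound over the $100m$ pairs $(k,j)$ shows that
$$|U(v)-U_0(v)|\le0.01\|v\|_{M^{-1}}$$
with conditional probability at least $0.999$.

Combining this with (A.1), $U(v)$ is at most the upper end of the claimed interval with probability at least $0.379$. It is below the lower end with probability at most $0.360$. Hoeffding's inequality for the $r$ trials completes the proof. ∎

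### A.2 Proof of Lemma 2.2

*Number of updates.* We use the determinant argument familiar from linear bandits (Abbasi-Yadkori et al., 2011). Each update multiplies $\det M$ by $1+\|v\|_{M^{-1}}^2/\mu_{\ell+1}^2>2$. Since $D\|v\|\le\mu_0$ on $\mathcal V$, it increases $\operatorname{tr}(D^2M)$ by at most $4^{\ell_*}$. After $J$ updates in total, the arithmetic-geometric mean inequality gives
$$2^{J/p}\le\det(D^2M)^{1/p}\le4^{\ell_*}(1+J/p).$$
As $1+x\le2^{x/2}$ for $x\ge6$, we always have $J\le p(4\ell_*+6)$.

*Cost.* We have $\ell_*\le CL$ and $\tau\le CpL$. The broadcasts cost $O(pL\cdot sL)$ bits. There are $O(sL^2)$ trials, each costing $O(mL+pL^3)$ bits by Lemma 2.1. Each phase takes a bounded number of rounds.

*Accuracy.* We show by induction that, at the start of phase $\ell$,
$$\|v\|_{M^{-1}}\le\max\{2\|Xv\|,\mu_\ell\}\ \text{ on }\mathcal V,\qquad\operatorname{tr}(XMX^\top)\le1+5J, \tag{A.2}$$
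where $J$ counts the updates so far. Both statements hold for $M=I/D^2$.

Suppose (A.2) holds. Then the trace is at most $\tau$. Apply Lemma 2.1 conditionally on the earlier phases, with a union bound over $\mathcal V$. Except with probability $\delta/(\ell_*+1)$,
$$\bigl|\widehat q_\ell(v)-\|Xv\|\bigr|\le\tfrac1{20}\max\{\|Xv\|,\mu_\ell\}\quad\text{on }\mathcal V. \tag{A.3}$$
Assume (A.3) and $\ell<\ell_*$. There are two cases for $v$.

- If $\widehat q_\ell(v)>\mu_\ell$, then $2\|Xv\|\ge\mu_\ell$. So $\|v\|_{M^{-1}}\le2\|Xv\|$, and this persists because $M$ only increases.
- If $\widehat q_\ell(v)\le\mu_\ell$, the phase ends with $\|v\|_{M^{-1}}\le\mu_{\ell+1}$. Moreover $\|Xv\|\le\frac{40}{19}\mu_{\ell+1}$, so an update with $v$ adds less than $5$ to the trace.

This proves (A.2) for phase $\ell+1$. With probability at least $1-\delta$, (A.3) therefore holds in the last phase, where $\mu_{\ell_*}\le\eta$. Then the ratio of $\max\{\widehat q(v),\eta\}$ to $\max\{\|Xv\|,\eta\}$ lies in $[19/20,21/20]$. Since $(21/19)^2<5/4$, (2.2) follows. ∎

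### A.3 Proof of Lemma 2.3

On $\mathcal G$, every entry of a local gradient is at most $D\|Y-X\theta_t\|\le G$ in absolute value, so nothing is clipped. Hence $\|\widetilde g_t-g_t\|_\infty\le\eta^2/(8Rp)$, and $2|(\widetilde g_t-g_t)^\top(\theta_{t+1}-\bar\theta)|\le\eta^2$.

Use (2.1), the lower bound in (2.2), the optimality of $\theta_{t+1}$ against $\bar\theta$, and the upper bound in (2.2). This gives
$$F(\theta_{t+1})\le F(\bar\theta)+\tfrac14\|X(\bar\theta-\theta_t)\|^2+\tfrac94\eta^2.$$
Put $E_t=\|X(\theta_t-\theta^\circ)\|^2$. Since $\|X(\bar\theta-\theta_t)\|^2\le\frac32E_t+3\eta^2$,
$$F(\theta_{t+1})\le F(\bar\theta)+\tfrac38E_t+3\eta^2. \tag{A.4}$$
The hypothesis now yields $E_{t+1}\le\frac34E_t+2b+6\eta^2$. As $E_0\le4pD^2R^2$, the choice of $T$ ensures $(3/4)^{T-1}E_0\le\eta^2$. So $E_{T-1}$ and $E_T$ are both at most $8b+25\eta^2$. The second claim is (A.4) with $t=T-1$. ∎

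## B Proofs of Theorems

Let $P$ be a fixed orthogonal projection of rank at most $j$, and let $\zeta$ be an independent standard Gaussian vector. By (B1),
$$\mathbb Ee^{\|P\epsilon\|^2/(4\sigma^2)}=\mathbb Ee^{\zeta^\top P\epsilon/(\sqrt2\sigma)}\le\mathbb Ee^{\|P\zeta\|^2/4}\le2^{j/2}.$$
Consequently
$$\mathbb P\{\|P\epsilon\|^2>\sigma^2(2j+4x)\}\le e^{-x}. \tag{B.1}$$
Together with Lemma 2.2, this gives $\mathbb P(\mathcal G)\ge1-2\delta$.

### B.1 Proof of Theorem 3.1

Lemma 2.2 covers Stage 1. In Stage 2, each gradient entry takes $O(\log(2+GRpm/\eta^2))=O(L)$ bits, and each iterate takes $O(sL)$ bits. There are $O(L)$ iterations, so Stage 2 costs $O(mpL^2)$ bits. ∎

### B.2 Proof of Theorem 3.2 and Corollary 3.4

For $\mathcal J\subseteq\mathcal A^*$ put $\Pi_{\mathcal J}=P_{\mathcal A^*}-P_{\mathcal A^*\setminus\mathcal J}$. For $\mathcal J$ disjoint from $\mathcal A^*$ put $\Pi_{\mathcal J}=P_{\mathcal A^*\cup\mathcal J}-P_{\mathcal A^*}$. Each is a projection of rank at most $|\mathcal J|$. Apply (B.1) with $x=|\mathcal J|\log(2p/\delta)$ and take a union bound. With probability at least $1-\delta$,
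$$\|\Pi_{\mathcal J}\epsilon\|^2\le\lambda|\mathcal J|/8\quad\text{for all such }\mathcal J. \tag{B.2}$$
We work on the intersection of this event with $\mathcal G$.

*The oracle estimator is in range.* Let $j\in\mathcal A^*$ and let $x_j$ be the $j$th column of $X$. By (B3) with $\mathcal A=\mathcal A^*\setminus\{j\}$, we have $|\theta_j^*|\,\|\Pi_{\{j\}}x_j\|\ge3\sqrt\lambda$. In particular, $X_{\mathcal A^*}$ has full column rank. Applying $\Pi_{\{j\}}$ to $X(\widehat\theta^o-\theta^*)=P_{\mathcal A^*}\epsilon$ gives
$$|\widehat\theta_j^o-\theta_j^*|\,\|\Pi_{\{j\}}x_j\|\le\sqrt{\lambda/8}.$$
Hence $|\widehat\theta^o_j-\theta^*_j|\le|\theta^*_j|/8$. So $\widehat\theta^o$ has support $\mathcal A^*$ and $\|\widehat\theta^o\|_\infty\le2R$.

*Growth of the criterion.* Let $\theta$ have support $\mathcal A$ with $|\mathcal A|\le s$. Put $j_+=|\mathcal A\setminus\mathcal A^*|$, $j_-=|\mathcal A^*\setminus\mathcal A|$ and $E=\|X(\theta-\widehat\theta^o)\|^2$. Since $(I-P_{\mathcal A})P_{\mathcal A^*}=(I-P_{\mathcal A})\Pi_{\mathcal A^*\setminus\mathcal A}$, (B3) and (B.2) give
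$$\sqrt E\ge\|(I-P_{\mathcal A})(X\theta^*+P_{\mathcal A^*}\epsilon)\|\ge(3-8^{-1/2})\sqrt{\lambda j_-}.$$
Thus $E\ge6\lambda j_-$. The residual $Y-X\widehat\theta^o$ equals $(I-P_{\mathcal A^*})\epsilon$, whose image under $P_{\mathcal A\cup\mathcal A^*}$ is $\Pi_{\mathcal A\setminus\mathcal A^*}\epsilon$. Therefore
$$\begin{aligned}F(\theta)-F(\widehat\theta^o)&\ge E-2\sqrt{E\lambda j_+/8}+\lambda(j_+-j_-)\\&\ge\tfrac34E+\tfrac\lambda2j_+-\lambda j_-\\&\ge\tfrac12E+\tfrac\lambda2(j_++j_-).\end{aligned} \tag{B.3}$$
This shows that $\widehat\theta^o$ is the unique minimizer.

*The output.* Take $\theta^\circ=\widehat\theta^o$ in Lemma 2.3. The rounded vector $\bar\theta$ is supported in $\mathcal A^*$, so orthogonality of the residual gives $F(\bar\theta)\le F(\widehat\theta^o)+\eta^2$. By (B.3), the lemma applies with $b=\eta^2$. It yields
$$\|X(\widehat\theta-\widehat\theta^o)\|^2\le33\eta^2,\qquad F(\widehat\theta)-F(\widehat\theta^o)\le17\eta^2<\lambda/2.$$
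By (B.3) again, $\widehat{\mathcal A}=\mathcal A^*$. This proves the theorem.

For the corollary, the statistic formed from $\widehat\theta^o$ is exactly standard normal. By Cauchy–Schwarz, the one formed from $\widehat\theta$ differs from it by at most $6\delta$, outside an event of probability at most $3\delta$. Finally, $3\delta+6\delta/\sqrt{2\pi}\le6\delta$. ∎

### B.3 Proof of Theorem 3.3

Define
$$\Xi=\max_{\mathcal A\subseteq[p]}\left\{\|P_{\mathcal A\cup\mathcal A^*}\epsilon\|^2-10\sigma^2\psi(|\mathcal A|)\right\}\ \ge\ \|P_{\mathcal A^*}\epsilon\|^2.$$
There are at most $e^{\psi(j)}$ sets of size $j$, and $j\le\psi(j)$. Apply (B.1) to each of them, with $x$ replaced by $\psi(j)+j+x$. Summing gives
$$\mathbb P\{\Xi>\sigma^2(2s^*+4x)\}\le2e^{-x}. \tag{B.4}$$

If $\theta$ has support $\mathcal A$, then
$$2\epsilon^\top X(\theta-\theta^*)\le\tfrac12\|X(\theta-\theta^*)\|^2+2\|P_{\mathcal A\cup\mathcal A^*}\epsilon\|^2.$$
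Both penalties are at least $20\sigma^2\psi$, so
$$F(\theta)\ge\|\epsilon\|^2+\tfrac12\|X(\theta-\theta^*)\|^2-2\Xi.$$
The rounding $\bar\theta$ of $\theta^*$ satisfies $F(\bar\theta)\le\|\epsilon\|^2+2\eta^2+\Xi+\operatorname{pen}(s^*)$. Apply Lemma 2.3 with $\theta^\circ=\theta^*$ and $b=\operatorname{pen}(s^*)+3\Xi+2\eta^2$. On $\mathcal G$,
$$\|X(\widehat\theta-\theta^*)\|^2\le8\operatorname{pen}(s^*)+24\,\Xi+41\eta^2.$$
The probability bound follows from (B.4) and $\operatorname{pen}(s^*)\ge20\sigma^2s^*$.

Integrating (B.4) gives $\mathbb E\,\Xi\le\sigma^2(2s^*+8)$. The loss never exceeds $9pD^2R^2$, so the complement of $\mathcal G$ contributes at most $18\sigma^2$ to its expectation. The $\ell_2$ bound follows because $\widehat\theta-\theta^*$ is $2s$-sparse. ∎

### B.4 Proof of Theorem 3.5

Throughout, $p$ is large and $w=p^{10}$. Symbols introduced in this subsection are local to it. For a probability density $f$ with respect to a probability measure $\nu_0$, write $\mathrm{KL}(f)=\int f\log f\,d\nu_0$. The first lemma is a version of the corruption method (Razborov, 1992).

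**Lemma B.1.** *Machine $k$ holds $(W_{k1},\dots,W_{kJ})$, where $J\ge100$. An index $i$ is drawn uniformly from $[J]$. The tuple $(W_{ki})_k$ has a law $\mu$ that is absolutely continuous with respect to the product of copies of $\nu_0$. All other components are drawn independently from $\nu_0$. Suppose that*
$$\int\prod_kf_k(w_k)\,d\mu\ge0.8\quad\text{for all densities with }\sum_k\mathrm{KL}(f_k)\le h. \tag{B.5}$$
*Then a protocol that outputs $i$ with probability at least $1/2$ needs more than $Jh/20-3$ bits.*

*Proof.* By fixing the random numbers, we may assume the protocol is deterministic. Suppose it uses $\mathcal B\le Jh/20-3$ bits. Its transcripts partition the inputs into at most $2^{\mathcal B}$ product sets $\mathcal R=\prod_k\mathcal R_k$, on each of which the output is constant.

Let $\nu$ be the law under which all components are independent with law $\nu_0$, and let $\mu_i$ be the law given $i$. The sets with $\nu(\mathcal R)\ge2^{-\mathcal B}/20$ have total $\nu$-measure at least $0.95$. Fix one of them, and let $f_{ki}$ be the density of $W_{ki}$ under $\nu(\cdot\mid\mathcal R)$. Relative entropy with respect to a product measure is superadditive, so
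$$\sum_{i,k}\mathrm{KL}(f_{ki})\le\log\{1/\nu(\mathcal R)\}\le\mathcal B+3\le Jh/20.$$
Hence at least $0.94J$ indices $i$ satisfy $\sum_k\mathrm{KL}(f_{ki})\le h$ and differ from the output on $\mathcal R$. For these indices,
$$\mu_i(\mathcal R)=\nu(\mathcal R)\int\prod_kf_{ki}\,d\mu\ge0.8\,\nu(\mathcal R).$$
The error probability is thus at least $0.95\cdot0.94\cdot0.8>1/2$. ∎

**Lemma B.2.** *Let $1\le t\le p$, and let $Z$ be a random $3t\times t$ integer matrix with entries bounded by $4000w^2$ in absolute value. Suppose that each entry, given the earlier rows and the rest of its own row, takes any one value with probability at most $1/w$. Then the smallest singular value of $Z$ exceeds $1$ with probability at least $1-p^{-7t}$.*

*Proof.* The operator norm of $Z$ is at most $\Lambda=8000tw^2$. Take a $1/\Lambda$-net of the unit sphere with at most $(3\Lambda)^t$ points. If the conclusion fails, some net point $v$ has $\|Zv\|\le2$. A fixed unit vector has a coordinate of size at least $t^{-1/2}$. So each entry of $Zv$ lies in $[-2,2]$ with probability at most $5\sqrt t/w$, given the earlier rows. The failure probability is at most $(3\Lambda)^t(5\sqrt t/w)^{3t}\le p^{-7t}$. ∎

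In Steps 1 and 2, two machines hold linear equations with known right-hand sides and a common solution $\theta^*$. They multiply the equations by a fixed power of $p$ and add standard Gaussian noise to the right-hand sides. Padding with zero rows, and giving the other machines zero designs, produces a regression instance without communication. All entries will be bounded by a fixed power of $p$, which determines $C_0$.

**Step 1: the term $ps$ under (a).** Put $d=\lfloor(s-5)/2\rfloor$ and $p_1=\lfloor p/12\rfloor$. Machines 1 and 2 hold matrices $A,B\in[w]^{d\times p_1}$. The entries are independent and uniform, except that $A_{ji}=B_{ji}$ at one random position $(j,i)$.

Here $\nu_0$ is uniform on $[w]$ and $\mu$ is uniform on the diagonal of $[w]^2$. Since $f_1f_2\ge1-(1-f_1)_+-(1-f_2)_+$, Pinsker's inequality gives (B.5) with $h=0.02$. By Lemma B.1 with $J=dp_1$, finding $(j,i)$ takes $cps$ bits.

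Split the parameter as $\theta=(x^{(1)},\dots,x^{(6)},u,z,\xi)$, with $x^{(l)}\in\mathbb R^{p_1}$ and $u,z\in\mathbb R^d$. Write $x=x^{(1)}$. Fix a zero-one vector $\xi^*$ with $s-5-2d\in\{0,1\}$ ones. The equations are
$$\begin{aligned}&\text{machine 1:}&&x^{(l)}=x\ \ (l\ge2),\quad\mathbf 1^\top x=1,\quad u=Ax,\quad\xi=\xi^*;\\&\text{machine 2:}&&u=Bx+z.\end{aligned}$$
Let $\theta^*$ be the solution in which $x$ is the $i$th unit vector $e_i$. Let $Z$ be the matrix obtained by stacking $A$ on $A-B$.

With probability at least $1-p^2/w-\sum_{t\ge2}p^{4t}p^{-7t}\ge0.9$, two properties hold. First, the planted entry is the only zero of $Z$. Second, by Lemma B.2, for every $t\ge2$ each $3t\times t$ submatrix of $Z$ that avoids the row of this entry has smallest singular value above $1$. Assume both. Then $s^*=s$, and $\mathcal A^*$ determines $(j,i)$.

We claim that any $s$-sparse $\theta$ that satisfies every equation to within $\varepsilon=p^{-15}$ has support $\mathcal A^*$. Let $\mathcal T$ be the set of indices at which all six copies of $x$ are nonzero, and put $t=|\mathcal T|$. Outside $\mathcal T$, the entries of $x$ are at most $\varepsilon$ in absolute value. Hence $\mathbf 1^\top x_{\mathcal T}\ge1/2$, so $t\ge1$ and $\|x_{\mathcal T}\|\ge1/(2\sqrt p)$.

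The support of $\xi$ contains that of $\xi^*$, so counting nonzero entries shows that $(u,z)$ has at least $6t-5$ zeros. Let $Z'$ consist of the corresponding rows of $Z$ and the columns in $\mathcal T$. Every entry of $Z'x_{\mathcal T}$ is at most $(2+pw)\varepsilon$ in absolute value. Therefore $\|Z'x_{\mathcal T}\|<\|x_{\mathcal T}\|$.

If $t\ge2$, deleting the planted row leaves at least $6t-6\ge3t$ rows, contrary to the second property. So $t=1$, and the integer column $Z'$ is zero. It must consist of the planted entry alone. Thus $\operatorname{supp}(\theta)\supseteq\mathcal A^*$, and the claim follows from $s^*=s$.

After the equations are multiplied by $p^{16}$, the claim gives $\Delta\ge p^2/s\ge\Gamma$. The protocol therefore finds $(j,i)$ with probability at least $0.9\cdot\frac34>\frac12$. Hence $\mathcal B\ge cps$.

**Step 2: the term $ps$ under (b).** We now need $\phi>0$. To achieve this, we plant a column of $A-B$ that is a short sum of columns of a public matrix $H$. Put
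$$t=\lfloor s/117\rfloor,\quad d=39t,\quad p_1=\lfloor p/100\rfloor,\quad q=3900w^2,\quad K=p^{t/50}.$$
Let $\gamma$ be the law on $\mathbb Z^d$ with independent $\mathrm{Bin}(2q,1/2)-q$ coordinates. Draw the $p_1$ columns of $H$ independently from $\gamma$. Let $\rho_1$ be their empirical law, and let $\rho=\rho_1^{*t}$ be its $t$-fold convolution.

We take Fourier transforms on $\mathbb Z_{4qt}^d$. This group is large enough that no wraparound occurs below. The transform $\widehat\gamma$ is a product of even powers of cosines, so it is nonnegative. By Hoeffding's inequality and a union bound over the characters, with probability at least $1/2$,
$$\|\widehat\rho_1-\widehat\gamma\|_\infty\le\beta:=C\sqrt{t\log p/p}. \tag{B.6}$$

Let $A,B\in[w]^{d\times p_1}$ have independent uniform columns, apart from column $i$, which is specified below. Let the subscript $-i$ denote deletion of that column, and put $Z=[(A-B)_{-i},\,-H]$. By Lemma B.2, every set of $13t$ columns of $Z$ has smallest singular value above $1$, except with probability $p^{-78t}$. We can therefore fix $H$ so that (B.6) holds and this property of $Z$ has conditional probability at least $0.9$. That probability does not depend on $i$.

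*The planted pair.* Draw the $i$th columns $(a,b)$ from the law $\mu(a,b)\propto\rho(a-b)$ on $[w]^d\times[w]^d$. We verify (B.5), with $\nu_0$ uniform on $[w]^d$.

Put $\gamma_0=\gamma^{*t}(0)$. Write $\rho=\gamma^{*t}+r_1+r_2$, where $\widehat r_1$ is supported on $\{\widehat\gamma\ge100t\beta\}$ and $\widehat r_2$ on its complement. By (B.6),
$$|\widehat r_1|\le(e^{0.01}-1)\widehat\gamma^{\,t},\qquad|\widehat r_2|\le(101t\beta)^t\le p^{-0.46t}.$$
Fourier inversion gives $|r_1|\le0.011\gamma_0$. The elementary bounds $\binom{2n}{n+j}\ge(1-j^2/n)\binom{2n}n$ and $\binom{2n}n\ge4^n/(2\sqrt n)$, with $n=qt$, give
$$0.99\gamma_0\le\gamma^{*t}(a-b)\le\gamma_0\ \text{ on }[w]^d\times[w]^d,\qquad\gamma_0w^d\ge(125\sqrt t)^{-d}.$$
For functions $f,g:[w]^d\to[0,K]$, Parseval's identity now yields
$$\frac{\bigl|\sum_{a,b}f(a)g(b)r_2(a-b)\bigr|}{\gamma_0w^{2d}}\le K^2p^{-0.46t}(125\sqrt t)^{39t}\le(125^{39}p^{-0.03})^t\le0.01.$$
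Taking $f=g=1$ shows that the normalizing constant of $\mu$ lies between $0.96\gamma_0w^{2d}$ and $1.03\gamma_0w^{2d}$. Hence
$$\int f(a)g(b)\,d\mu\ge\frac{0.97\int f\,d\nu_0\int g\,d\nu_0-0.01}{1.03}. \tag{B.7}$$

Put $h=0.01\log K$. A density $f$ with $\mathrm{KL}(f)\le h$ has $\int_{\{f>K\}}f\,d\nu_0\le(h+1)/\log K\le0.02$. Applying (B.7) to $\min(f_1,K)$ and $\min(f_2,K)$ proves (B.5). By Lemma B.1, finding $i$ takes more than $p_1h/20-3\ge cps$ bits.

*The regression instance.* By construction $a-b=Hz^*$, where $z^*$ has nonnegative integer entries summing to $t$. The parameter consists of 39 copies of $(x,z)\in\mathbb R^{2p_1}$, a vector $u\in\mathbb R^d$, and the remaining coordinates $\xi$. Machine 1 requires that every copy equal the first, and that $\mathbf 1^\top x=1$, $u=Ax$ and $\xi=0$. Machine 2 requires $u=Bx+Hz$. The solution $\theta^*$ with $(x,z)=(e_i,z^*)$ has at most $39(t+1)+d\le s$ nonzero entries.

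Assume the property of $Z$ above. Let $X_0$ be the coefficient matrix of the equations, and let $v$ be $2s$-sparse with $\|X_0v\|\le1$. Denote its blocks by the same letters, with $(x,z)$ the first copy. At most $2s/39\le12t$ coordinates of $(x,z)$ are nonzero in all copies, and the others are at most $1$ in absolute value. So $v'=(x_{-i},\,z-x_iz^*)$ has entries bounded by $1$ outside a set of $13t$ coordinates. Also $Zv'=(A-B)x-Hz$ has entries bounded by $2$.

The property of $Z$ therefore gives $\|v'\|\le p^C$. The inequality $|\mathbf 1^\top x|\le1$ then bounds $x_i$, and hence $z$. The remaining equations bound $u$, $\xi$ and the other copies. Thus $\|v\|\le p^{C'}$ for an absolute constant $C'$.

After the equations are multiplied by $p^{C'+2}$, we have $N\phi\ge p^4$. The guarantee in (b) then gives $\|\widehat\theta-\theta^*\|\le1/p$, which identifies $i$. As in Step 1, the success probability exceeds $1/2$, so $\mathcal B\ge cps$.

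**Step 3: the term $mp/\Gamma^2$.** If $m<63\Gamma^2$, this term is at most $ps$ and there is nothing to prove. Otherwise take $X_k=I_p$ and $\theta^*=\pm\kappa e_i$, with a fair random sign and $\kappa^2=5\Gamma/m$. Then $\Delta=5\Gamma$ and $\Gamma s^*/(N\phi)=\kappa^2/5$. Under either (a) or (b), the protocol finds $i$ with probability at least $3/4$.

Here $\nu_0=N(0,1)$. Given densities $f_k$, put $h_k=\mathrm{KL}(f_k)$ and
$$r_k^\pm=\int e^{\pm\kappa y-\kappa^2/2}f_k(y)\,d\nu_0(y).$$
Let $v_k$ be the smaller of $1$ and the variance under $f_k$. Gaussian laws maximize entropy at a given variance, so $h_k\ge\frac12(v_k-1-\log v_k)\ge(1-v_k)^2/4$. If $y,y'$ are independent draws from $f_k$, then
$$r_k^+r_k^-=e^{-\kappa^2}\,\mathbb E\cosh\{\kappa(y-y')\}\ge e^{-\kappa^2}(1+\kappa^2v_k)\ge\exp\left(-2\kappa^2\sqrt{h_k}-\kappa^4/2\right).$$
Suppose $\sum_kh_k\le h:=m/(2500\Gamma^2)$. The arithmetic-geometric mean and Cauchy–Schwarz inequalities give
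$$\int\prod_kf_k\,d\mu=\frac12\Bigl(\prod_kr_k^++\prod_kr_k^-\Bigr)\ge\exp\left(-\kappa^2\sqrt{mh}-\frac{m\kappa^4}4\right)\ge e^{-0.2}>0.8.$$
Lemma B.1 with $J=p$ gives $\mathcal B\ge cmp/\Gamma^2$. Together with Step 1 or Step 2, this proves the theorem. ∎
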